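\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.55cm]{geometry}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\kS}{\kappa_{\Sigma}}
\newcommand{\kG}{\kappa_{\Gamma}}

\begin{document}
\title{A short proof of model selection consistency for the cluster graphical lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a Gaussian graphical model by the cluster graphical lasso, which clusters the features and then fits a graphical lasso to each cluster. Tan, Witten and Shojaie deduced its model selection consistency from a theorem of Ravikumar, Wainwright, Raskutti and Yu. That theorem rests on a restricted optimization problem, a Taylor remainder bound, and Brouwer's fixed point theorem. We give a complete proof that needs none of the three. The estimation error of the graphical lasso satisfies an exact linear equation whose coefficient matrix is the Kronecker product of the true and fitted covariance matrices. The optimality conditions already force these two covariance matrices to be close, and one orthogonal projection then finishes the argument. The same equation shows in a few lines that the connected components of the graphical lasso are single linkage clusters.
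\end{abstract}

\section{Introduction}

A Gaussian graphical model records which pairs of variables remain dependent after conditioning on all of the others. Suppose that the rows of the $n\times p$ matrix $X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. The edges of the model are the non-zero off-diagonal entries of $\Theta=\Sigma^{-1}$. With $S=X^TX/n$ and $\lambda>0$, the \emph{graphical lasso} (Yuan and Lin 2007, Friedman et al.\ 2008) estimates $\Theta$ by the maximizer $\hat\Theta$ of
\begin{equation}\label{gl}
\log\det\Omega-\tr(S\Omega)-\lambda\sum_{i\ne j}|\Omega_{ij}|
\end{equation}
over symmetric positive definite matrices $\Omega$. Almost surely $S$ has a positive diagonal, and then the maximizer exists and is unique (see the Appendix). Setting a supergradient of (\ref{gl}) to zero shows that the fitted covariance matrix $W=\hat\Theta^{-1}$ satisfies
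\begin{equation}\label{kkt}
W=S+\lambda Z,\qquad |Z_{ij}|\le1\ \text{ for all } i,j,\qquad Z_{ij}\hat\Theta_{ij}=|\hat\Theta_{ij}|\ \text{ for } i\ne j .
\end{equation}

Tan et al.\ (2013) observed that the connected components of $\hat\Theta$ are the clusters found by single linkage clustering. This led them to the \emph{cluster graphical lasso} (CGL), in which the clustering step is carried out separately. Their main theorem (Theorem 4 of their paper) says that CGL recovers the edge set with high probability when $\Sigma$ is block diagonal. The difficult part is the recovery of the edges within a block, and for this they invoke Theorem 2 of Ravikumar et al.\ (2011).

In this paper we prove their theorem directly. Our starting point is the identity
\begin{equation}\label{secant}
\Sigma\,(\hat\Theta-\Theta)\,W=\Sigma-W .
\end{equation}
We treat $W$ as given and read (\ref{secant}) as a \emph{linear} equation for the error $\hat\Theta-\Theta$. Its coefficient matrix $\Sigma\otimes W$ is positive definite. By (\ref{kkt}), $W$ lies within $\lambda$ of $S$ in every entry, and we know this before we know anything about the error. So $\Sigma\otimes W$ inherits the incoherence assumed of the Hessian $\Sigma\otimes\Sigma$, and we can argue as for the lasso in linear regression.

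Section \ref{slc} illustrates the use of (\ref{secant}) on the connection with single linkage clustering. Section \ref{cgl} recalls the CGL procedure. Section \ref{cons} reviews the existing proofs and states the main theorem, and Section \ref{disc} is the Discussion. All proofs are in the Appendix. Beyond linear algebra and the optimality conditions (\ref{kkt}), they rely only on a standard chi-squared tail bound.

\section{Connected components and single linkage clustering}\label{slc}

Agglomerative clustering begins with $p$ singletons and repeatedly merges two clusters of largest linkage, with ties broken arbitrarily. The linkage of clusters $C$ and $C'$ is computed from the similarities $|S_{ij}|$, $i\in C$, $j\in C'$. It is their maximum in single linkage clustering (SLC), their mean in average linkage clustering (ALC), and their minimum in complete linkage clustering (CLC). To \emph{cut at height $\lambda$} is to stop as soon as no linkage exceeds $\lambda$.

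\begin{theorem}\label{thm:slc}
The connected components of the graphical lasso solution with tuning parameter $\lambda$ coincide with the SLC clusters cut at height $\lambda$.
\end{theorem}

\noindent This is Theorem 2 of Tan et al.\ (2013). They obtain it by combining the thresholding theorem of Witten et al.\ (2011) and Mazumder and Hastie (2012) with the classical description of SLC by threshold graphs (Jain and Dubes 1988). We do not need it for the main theorem, but its proof is the simplest instance of our method.

\section{The cluster graphical lasso}\label{cgl}

Given a number of clusters $K$ and tuning parameters $\lambda_1,\ldots,\lambda_K$, CGL proceeds as follows.
\begin{enumerate}
\item Run SLC, ALC or CLC until $K$ clusters $\hat C_1,\ldots,\hat C_K$ remain.
\item For each $k$, maximize (\ref{gl}) with $\lambda=\lambda_k$ and with $S$ replaced by its principal submatrix on $\hat C_k$.
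\item Return the block diagonal matrix formed from the $K$ solutions.
\end{enumerate}
We write $\hat E$ for the set of positions of the non-zero off-diagonal entries of the output.

\section{Consistency of the cluster graphical lasso}\label{cons}

The standard route to edge recovery for the graphical lasso is the primal-dual witness argument of Ravikumar et al.\ (2011). One solves (\ref{gl}) restricted to the true support, and expands the inverse of the restricted solution in a matrix series to bound a Taylor remainder. One then locates that solution by Brouwer's theorem, and finally checks strict dual feasibility to identify it with $\hat\Theta$. Graczyk et al.\ (2025) sharpen this analysis, correct a factor in it, and extend it to other penalties. Their proof also uses a restricted problem, residual bounds and a fixed point. Witness or fixed point arguments remain in use for related estimators (Xie 2026, Arenaza et al.\ 2026). Lee et al.\ (2015) and Li et al.\ (2015) replace the fixed point by restricted strong convexity. They keep the restricted problem and the remainder, and their conditions involve the total size of the support rather than the maximum degree.

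The ingredients of our proof are familiar ones. Identity (\ref{secant}) is the usual formula for a difference of inverses. The bound $|W_{ij}-S_{ij}|\le\lambda$ is the constraint in the dual problem of Banerjee et al.\ (2008). Exact linearization by an averaged Hessian appears within witness arguments, for instance in Loh and Wainwright (2017). Our last step, in which a non-negative quadratic form is shown to be non-positive, is adapted from the treatment of the irrepresentable condition (Zhao and Yu 2006) for the linear lasso in B\"uhlmann and van de Geer (2011, Chapter 7). What we have not found in earlier work is the use of $\Sigma\otimes W$, controlled in advance by (\ref{kkt}), to apply that linear argument to $\hat\Theta$ itself.

From now on $\Sigma$ is block diagonal with $K$ blocks, indexed by $C_1,\ldots,C_K$, and $\Sigma_{ii}\le M$ for all $i$. The block sizes are $p_k$, with smallest value $p_{\min}$ and largest value $p_{\max}$. We write $\Sigma_k$, $\Theta_k$ and $S_k$ for the principal submatrices on $C_k$. For a matrix $A$, let $\mx{A}$ be its largest absolute entry and $\|A\|_\infty$ its largest absolute row sum, so that $\mx{AB}\le\|A\|_\infty\mx{B}$. For a set $G$ of index pairs, $A_G$ is the vector of entries of $A$ in $G$.

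\subsection{Recovery of the connected components}

The two lemmas in this subsection are routine, and the argument follows Tan et al.\ (2013). The first is a Gaussian version of Lemma 1 of Ravikumar et al.\ (2011), and it is the only place where probability enters.

\begin{lem}\label{lem:tail}
For all $i,j$ and $0<\delta<M$, we have $P(|S_{ij}-\Sigma_{ij}|\ge\delta)\le4\exp\{-n\delta^2/(8M^2)\}$.
\end{lem}

\begin{lem}\label{lem:clust}
Suppose that $|\Sigma_{ij}|\ge2\delta$ whenever $i$ and $j$ lie in the same block, and that $\mx{S-\Sigma}<\delta$. Then SLC, ALC and CLC, stopped at $K$ clusters, all return the partition $C_1,\ldots,C_K$.
\end{lem}

\subsection{Recovery of the edge set}

Let $E=\{(i,j):i\ne j,\ \Theta_{ij}\ne0\}$, let $d$ be the maximum degree of this graph, and let $\theta_{\min}=\min_{(i,j)\in E}|\Theta_{ij}|$. Let $F_k\subseteq C_k\times C_k$ be the support of $\Theta_k$, including the diagonal. Put $\Gamma^{(k)}=\Sigma_k\otimes\Sigma_k$, with rows and columns indexed by $C_k\times C_k$, and
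\[
\kS=\max_k\|\Sigma_k\|_\infty,\qquad \kG=\max_k\big\|(\Gamma^{(k)}_{F_kF_k})^{-1}\big\|_\infty .
\]
The assumptions are those of Tan et al.\ (2013).

\begin{assumption}\label{A1}
For some $\alpha\in(0,1]$, every $k$, and every $e\in(C_k\times C_k)\setminus F_k$,
\[
\big\|\Gamma^{(k)}_{eF_k}(\Gamma^{(k)}_{F_kF_k})^{-1}\big\|_1\le1-\alpha .
\]
\end{assumption}

\begin{assumption}\label{A2}
$\theta_{\min}=\Omega\big(\sqrt{(\log p)/n}\big)$.
\end{assumption}

The following deterministic statement takes the place of the witness argument.

\begin{lem}\label{lem:key}
Let Assumption \ref{A1} hold, and let $\hat\Theta_k$ be the graphical lasso solution for $S_k$ with tuning parameter $\lambda>0$. If
\begin{equation}\label{keyhyp}
\mx{S_k-\Sigma_k}\le\alpha\lambda/8\qquad\text{and}\qquad(d+1)\kS\kG\lambda\le\alpha/3,
\end{equation}
then $\hat\Theta_k$ vanishes outside $F_k$, and $\mx{\hat\Theta_k-\Theta_k}<2\kG\lambda$.
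\end{lem}

We can now state the main theorem. Fix any constants $0<c_2\le1/(8M^2)$ and $c_3\ge8M^2$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{A1} holds, and that
\begin{equation}\label{sep}
\min_{k}\min_{i,j\in C_k}|\Sigma_{ij}|\ge2t\sqrt{\frac{\log p}{n}}
\end{equation}
for some $t>0$ with $c_2t^2>2$. Let $\tau>3$, and run CGL with SLC, ALC or CLC, with $K$ clusters, and with
\[
\lambda_k=\frac8\alpha\sqrt{\frac{c_3(\tau\log p_k+\log4)}{n}} .
\]
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{prob}
P(\hat E=E)\ge1-4p^{2-c_2t^2}-Kp_{\min}^{2-\tau}
\end{equation}
provided that
\begin{equation}\label{cond}
\max_k\lambda_k\le\min\Big\{M,\ \frac{\alpha}{3(d+1)\kS\kG},\ \frac{\theta_{\min}}{2\kG}\Big\}.
\end{equation}
\item[(b)] In particular, let $n,p_{\min}\to\infty$ with $\kS$ and $\kG$ bounded. If Assumption \ref{A2} holds and $n=\Omega(\log p\vee d^2\log p_{\max})$, then (\ref{prob}) holds. If also $K=O(p_{\min})$, then $P(\hat E=E)\to1$.
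\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) is Theorem 4 of Tan et al.\ (2013), with the constants made explicit. As in Ravikumar et al.\ (2011), $\Omega(\cdot)$ means at least a sufficiently large constant multiple; the proof gives the constants. Tan et al.\ leave $c_1$ and $c_2$ unspecified, and write $c_2$ both in the exponent of (\ref{prob}) and in $\lambda_k$. We use two symbols because these constants scale in opposite ways when the units of $X$ change. The results they invoke give $c_1=4$, the value $1/(3200M^2)$ in the exponent, and its reciprocal in $\lambda_k$. These values are covered by Theorem \ref{thm:main}.
\end{remark}

\begin{remark}
Lemma \ref{lem:key} makes no use of (\ref{sep}) or of any bound on the block size. Applied to a single block together with Lemma \ref{lem:tail}, it proves model selection consistency of the ordinary graphical lasso at the sample size $n=\Omega(d^2\log p)$. For fixed $\alpha$, its second hypothesis involves only $\kS\kG$. The corresponding condition of Ravikumar et al.\ (2011) involves $\max\{\kS\kG,\kS^3\kG^2\}$, where the second term comes from the Taylor remainder.
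\end{remark}

\section{Discussion}\label{disc}

A Taylor remainder is quadratic in the estimation error. To bound the error one must therefore know already that it is small, and the fixed point theorem in the witness argument serves to break this circle. In (\ref{secant}), the discrepancy from the Hessian is instead the product of the error with $\Sigma-W$. The second factor is small because of the optimality conditions, so the circle never arises.

We have kept the hypotheses of Tan et al.\ (2013), including knowledge of $K$, and we have not optimized the constants. We also do not claim the weaker incoherence condition of Graczyk et al.\ (2025). It would be interesting to see whether their results for other penalties can be reached in the same way.

\section*{Appendix}

We first recall why (\ref{gl}) has a unique maximizer. Choose $s\in(0,1]$ with $s\mx{S}\le\lambda$. The matrix $T=(1-s)S+s\operatorname{diag}(S)$ is positive definite, and (\ref{gl}) is at most $\log\det\Omega-\tr(T\Omega)$. This tends to $-\infty$ when an eigenvalue of $\Omega$ tends to $0$ or $\infty$, so a maximizer exists. It is unique by strict concavity.

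We will use twice the fact that, for symmetric positive definite $P$ and $Q$,
\begin{equation}\label{ip}
\langle A,B\rangle_{P,Q}=\sum_{i,j}A_{ij}(PBQ)_{ij}
\end{equation}
is an inner product on the space of all square matrices, symmetric or not. Indeed, it is the Frobenius inner product of $P^{1/2}AQ^{1/2}$ and $P^{1/2}BQ^{1/2}$.

\subsection*{Proof of Theorem \ref{thm:slc}}

\begin{proof}
Let $\mathcal G$ be the graph that joins $i\ne j$ when $|S_{ij}|>\lambda$. Each SLC merge takes place along an edge of $\mathcal G$, and SLC stops when no edge joins two clusters. Hence the clusters are the components of $\mathcal G$. Now split the features into two sets, and let $D$ consist of the pairs with one index in each set. It suffices to show that $\hat\Theta$ vanishes on $D$ if and only if $|S_{ij}|\le\lambda$ on $D$.

If $\hat\Theta$ vanishes on $D$, then so does its inverse $W$, and (\ref{kkt}) gives $|S_{ij}|\le\lambda$ on $D$. Conversely, suppose that $|S_{ij}|\le\lambda$ on $D$. Let $\Theta_0$ be $\hat\Theta$ with its entries in $D$ set to zero, and put $V=\hat\Theta-\Theta_0$. Then $\Theta_0$ is positive definite and $P=\Theta_0^{-1}$ vanishes on $D$. As in (\ref{secant}), $PVW=P-W$. By (\ref{kkt}),
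\[
\langle V,V\rangle_{P,W}=-\sum_{(i,j)\in D}\hat\Theta_{ij}W_{ij}=-\sum_{(i,j)\in D}\big(\hat\Theta_{ij}S_{ij}+\lambda|\hat\Theta_{ij}|\big)\le0,
\]
so $V=0$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:tail}}

\begin{proof}
If $nU$ is $\chi^2_n$, then $P(|U-1|\ge x)\le2e^{-nx^2/8}$ for $0<x<1$ (Wainwright 2019, Example 2.11). The identity $4yz=(y+z)^2-(y-z)^2$ gives
\[
S_{ij}-\Sigma_{ij}=a_+(U_+-1)-a_-(U_--1),\qquad a_\pm=(\Sigma_{ii}+\Sigma_{jj}\pm2\Sigma_{ij})/4\ge0,
\]
where $nU_+$ and $nU_-$ are each $\chi^2_n$. Since $a_++a_-\le M$, the event $|S_{ij}-\Sigma_{ij}|\ge\delta$ forces $|U_+-1|\ge\delta/M$ or $|U_--1|\ge\delta/M$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:clust}}

\begin{proof}
Similarities exceed $\delta$ within a block and are below $\delta$ between blocks. Suppose that each current cluster lies in a block, and that more than $K$ clusters remain. Then two of them share a block and have linkage above $\delta$, while any two in different blocks have linkage below $\delta$. So the next merge stays within a block. By induction, the last $K$ clusters each lie in a block, and they must therefore be the $K$ blocks.
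\end{proof}

\subsection*{Proof of Lemma \ref{lem:key}}

\begin{proof}
We drop the index $k$, and put $W=\hat\Theta^{-1}$ and $H=\Sigma-W$. By (\ref{kkt}), $H=(\Sigma-S)-\lambda Z$. The first part of (\ref{keyhyp}) therefore gives
\begin{equation}\label{H}
\mx{H}\le(1+\tfrac\alpha8)\lambda,\qquad\hat\Theta_{ij}H_{ij}\le-(1-\tfrac\alpha8)\lambda\,|\hat\Theta_{ij}|\quad\text{for }i\ne j.
\end{equation}

Let $A$ be the orthogonal projection of $\hat\Theta-\Theta$, in the inner product $\langle\cdot,\cdot\rangle_{\Sigma,W}$ of (\ref{ip}), onto the space of all matrices that vanish outside $F$. Let $V=\hat\Theta-\Theta-A$. Outside $F$ we have $V=\hat\Theta$. By (\ref{secant}) and orthogonality,
\begin{equation}\label{orth}
\Sigma VW=H-\Sigma AW,\qquad\text{and this matrix vanishes on }F.
\end{equation}
We will show that $V=0$.

Put $b=(\Sigma A\Sigma)_F=\Gamma_{FF}A_F$, and let $u$ be the largest absolute entry of $b$. Then $A_F=\Gamma_{FF}^{-1}b$, and $(\Sigma A\Sigma)_e=\Gamma_{eF}\Gamma_{FF}^{-1}b$ for $e\notin F$. Hence
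\begin{equation}\label{inc}
\mx{A}\le\kG u,\qquad|(\Sigma A\Sigma)_e|\le(1-\alpha)u\quad\text{for }e\notin F .
\end{equation}
Each row of $A$ has at most $d+1$ non-zero entries. By (\ref{H}), (\ref{inc}) and the second part of (\ref{keyhyp}),
\begin{equation}\label{pert}
\mx{\Sigma A\Sigma-\Sigma AW}=\mx{\Sigma AH}\le\kS\cdot(d+1)\kG u\cdot\tfrac98\lambda\le\tfrac{3\alpha}8u .
\end{equation}
On $F$ we have $\Sigma AW=H$ by (\ref{orth}), so $u\le(1+\frac\alpha8)\lambda+\frac{3\alpha}8u$. That is,
\[
u\le\frac{8+\alpha}{8-3\alpha}\,\lambda<2\lambda .
\]
For $e\notin F$, (\ref{inc}) and (\ref{pert}) now give
\[
|(\Sigma AW)_e|\le(1-\tfrac{5\alpha}8)u\le(1-\tfrac\alpha8)\lambda,
\]
because $(8-5\alpha)(8+\alpha)\le(8-3\alpha)(8-\alpha)$. Together with (\ref{H}) and (\ref{orth}), this yields
\[
\langle V,V\rangle_{\Sigma,W}=\sum_{e\notin F}\hat\Theta_e\,\big\{H_e-(\Sigma AW)_e\big\}\le0 .
\]
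Thus $V=0$. So $\hat\Theta=\Theta+A$ vanishes outside $F$, and $\mx{\hat\Theta-\Theta}\le\kG u<2\kG\lambda$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
(a) Let $\delta_0=t\sqrt{(\log p)/n}$ and $\delta_k=\alpha\lambda_k/8$. These numbers are less than $M$, by (\ref{sep}) and (\ref{cond}) respectively. Consider the event that
\[
\mx{S-\Sigma}<\delta_0\qquad\text{and}\qquad\mx{S_k-\Sigma_k}<\delta_k\quad\text{for }k=1,\ldots,K,
\]
which is defined in terms of the true blocks. By Lemma \ref{lem:tail} and a union bound, it fails with probability at most
\[
4p^2e^{-c_2t^2\log p}+\sum_{k=1}^K4p_k^2e^{-\tau\log p_k-\log4}\le4p^{2-c_2t^2}+Kp_{\min}^{2-\tau}.
\]
On this event the clusters are the true blocks, by Lemma \ref{lem:clust}. By (\ref{cond}), Lemma \ref{lem:key} applies to every block. It shows that $\hat E\subseteq E$, and that every entry is estimated with error less than $2\kG\max_k\lambda_k\le\theta_{\min}$. No true edge can then be missed, and $\hat E=E$.

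(b) Once $p_{\min}\ge2$, we have $d\ge1$ by (\ref{sep}). We also have $\lambda_k\le L\sqrt{(\log p_k)/n}$, where $L=8\sqrt{c_3(\tau+2)}/\alpha$. Hence (\ref{cond}) follows from
\[
n\ge\Big(\frac LM\Big)^2\log p,\qquad n\ge\Big(\frac{6L\kS\kG}{\alpha}\Big)^2d^2\log p_{\max},\qquad\theta_{\min}\ge2L\kG\sqrt{\frac{\log p}{n}} .
\]
These are the sample size condition and Assumption \ref{A2}. Finally, $p^{2-c_2t^2}\to0$, and if $K=O(p_{\min})$ then $Kp_{\min}^{2-\tau}=O(p_{\min}^{3-\tau})\to0$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Arenaza, B., Samengo, I. and Risau-Gusman, S. (2026). A partial correlation spike-and-slab estimator for sparse Gaussian graphical models. arXiv:2611.41577.

Banerjee, O., El Ghaoui, L. and d'Aspremont, A. (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{Journal of Machine Learning Research} \textbf{9}, 485--516.

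B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.

Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. \emph{Biostatistics} \textbf{9}, 432--441.

Graczyk, P., Ko{\l}odziejek, B., Nakashima, H. and Wilczy\'nski, M. (2025). From graphical lasso to atomic norms: high-dimensional pattern recovery. arXiv:2506.13353.

Jain, A. K. and Dubes, R. C. (1988). \emph{Algorithms for Clustering Data}. Prentice Hall.

Lee, J. D., Sun, Y. and Taylor, J. E. (2015). On model selection consistency of regularized M-estimators. \emph{Electronic Journal of Statistics} \textbf{9}, 608--642.

Li, Y.-H., Scarlett, J., Ravikumar, P. and Cevher, V. (2015). Sparsistency of $\ell_1$-regularized $M$-estimators. \emph{Proceedings of AISTATS}. arXiv:1410.7605.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. \emph{Annals of Statistics} \textbf{45}, 2455--2482.

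Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. \emph{Journal of Machine Learning Research} \textbf{13}, 781--794.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electronic Journal of Statistics} \textbf{5}, 935--980.

Tan, K. M., Witten, D. and Shojaie, A. (2013). The cluster graphical lasso for improved estimation of Gaussian graphical models. arXiv:1307.5339.

Wainwright, M. J. (2019). \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press.

Witten, D. M., Friedman, J. H. and Simon, N. (2011). New insights and faster computations for the graphical lasso. \emph{Journal of Computational and Graphical Statistics} \textbf{20}, 892--900.

Xie, Y. (2026). Adversarially perturbed precision matrix estimation. arXiv:2601.06807.

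Yuan, M. and Lin, Y. (2007). Model selection and estimation in the Gaussian graphical model. \emph{Biometrika} \textbf{94}, 19--35.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. \emph{Journal of Machine Learning Research} \textbf{7}, 2541--2563.

\endgroup
\end{document}
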